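# Combinatorial Bandits with Switching Cost and Hard Anytime Constraints: A Ladder of Regret Rates and the Price of Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study combinatorial semi-bandits with switching costs in which cumulative arm selection constraints must hold in every round and on every sample path, up to a constant allowance. The horizon $T$ and the constraints are known, and the constraints are strictly feasible. We ask how small the regret on i.i.d. rewards can be for an algorithm with regret $O(R)$ against oblivious adversaries, where $T^{2/3}\le R\le T$. For every fixed game and every reward distribution with a unique optimal vector of selection frequencies, we determine the answer up to constant factors and an additive $O(\log T)$. If the optimum is a single super-arm, the regret is $O(\log T)$. Otherwise it has order $T^{1/q}+T/R$, where $q\in\{2,3,\dots,\infty\}$ is a depth computed from the optimum and the constraints. Every depth occurs, so even the purely stochastic problem has infinitely many regret exponents. When the optimum mixes super-arms, an $O(T^{2/3})$ adversarial guarantee rules out logarithmic stochastic regret: the best rate is $\Theta(\sqrt T)$ at depth two and $\Theta(T^{1/3})$ at every other depth. One algorithm attains these rates without knowing the reward model.**

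## I. Introduction

A multi-armed bandit learner chooses actions round by round and sees only the rewards of its own choices. Its regret over $T$ rounds can be logarithmic when rewards are i.i.d., but grows polynomially when they are adversarial. The operator of a real system seldom knows which model applies. *Best-of-both-worlds* algorithms are designed to perform well under both.

Huang, Liu and Xu [1] combined three features of networked systems in one bandit model. With **combinatorial arms**, several arms are played together. With **switching costs**, each change of selection is charged. With **anytime cumulative constraints**, accumulated fairness or budget penalties must be nonpositive in every round. Their algorithm B-FTRL has adversarial regret $O(T^{2/3})$, but it meets the constraints only in expectation. They close by asking for sharper stochastic bounds and pointing to best-of-both-worlds guarantees.

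We take up this question with the constraints enforced on every sample path, up to a constant allowance. Two small systems show what changes.

- *Sharing a server.* One of two users is served per round, and the less profitable user must at all times have received half of the service. One switch suffices: serve that user first. This pays for a large reserve of constraint slack in advance, and a later change in rewards can make the reserve worthless. A robust learner must keep a smaller reserve and switch more often.
- *Scheduling sensors.* Two of three sensors are active per round. Sensor 3 is the best, and sensors 1 and 2 must each be active half of the time. Now slack for both constraints can be gained only by turning sensor 3 off. Even a learner that knows the means has regret of order $\sqrt T$.

Both examples follow one law. Suppose that the horizon is known, the constraints are known and strictly feasible, and the stochastic optimum is unique. If this optimum mixes super-arms, we prove that adversarial regret $O(R)$ forces stochastic regret $\Omega(T^{1/q}+T/R)$. The depth $q$ measures how many times slack in some constraints can be used to build more slack in others. The bound holds instance by instance, and every depth occurs in the model of [1].

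We then give an algorithm, A-BANK (Audited Banking), that matches this bound up to an additive $O(\log T)$ for every $R\in[T^{2/3},T]$. Its stochastic regret is $O(\log T)$ when the optimum is a single super-arm. These results concern rates in $T$ and $R$. Their constants depend on the instance, and we do not claim computational efficiency.

## II. Related Work

**Best-of-Both-Worlds Bandits** Bubeck and Slivkins [2] and Auer and Chiang [3] run a stochastic algorithm, keep testing discarded arms, and change to an adversarial algorithm when a test fails. A-BANK uses this architecture. Zimmert, Luo and Wei [4] obtain both guarantees for semi-bandits without switching costs or constraints.

**Bandits with Switching Cost** The adversarial regret of ordinary bandits has order $T^{2/3}$ up to logarithms [5], and Gan [6] determined the logarithmic factor. Dong and Tan [7] study combinatorial actions. While keeping $O(T^{2/3})$ adversarial regret, Rouyer et al. [8] obtain stochastic regret $O(T^{1/3}/\Delta)$ for gap $\Delta$. Amir et al. [9] improve this to $O(\log T/\Delta^2)$ and ask for the best rate under i.i.d. rewards. Without constraints, our bound is $O(\log T/\Delta)$ for a fixed number of arms. Our lower bound shows that a single hard constraint can make $T^{1/3}$ unavoidable.

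**Bandits with Arm Selection Constraints** Liu et al. [10] treat anytime cumulative constraints without switching costs. The closest works are [1] and Steiger et al. [11]. The latter obtains $O(T^{3/4})$ stochastic regret with switching costs and vanishing expected violation. Hosseini et al. [12] enforce sliding-window constraints exactly, in a stochastic model without switching costs.

**Related Techniques** Balancing inventory against setup costs goes back to Harris [13]. Our depth recursion is modeled on facial reduction [14], with an added integrality step. Its analysis resembles the polynomial termination bounds for vector addition systems [15]. We also use systematic sampling [16], barycentric spanners [17] and testing by betting [18].

## III. Problem Formulation

### A. Model

There are $d$ base arms and a family $\mathcal D\subseteq\{0,1\}^d$ of at least two super-arms. Each super-arm has at most $m$ arms, and each arm belongs to some super-arm. The horizon $T\ge3$ is known. In round $t$ the learner plays $X_t\in\mathcal D$.

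**Reward:** The learner earns $\langle X_t,\ell_t\rangle$ and observes the coordinates of $\ell_t$ selected by $X_t$. We rescale so that $\ell_t\in[-1/m,1/m]^d$. Hence $|\langle x,\ell_t\rangle|\le1$ on $\operatorname{conv}\mathcal D$.

**Switching Cost:** The learner pays $H(X_t,X_{t-1})$, with $X_0=X_1$. This cost is zero if $X_t=X_{t-1}$ and lies in $[\lambda_0,\lambda]$ otherwise, where $\lambda_0>0$. Both the indicator cost and the $\ell_1$ cost qualify.

**Constraints:** There are known affine penalties $c=(c_1,\dots,c_K)$ with $|c_k|\le1$ on $\mathcal D$. Put
$$V_t^k=\sum_{\tau\le t}c_k(X_\tau),\qquad \mathcal X=\{x\in\operatorname{conv}\mathcal D:\ c(x)\le0\}.$$
We assume strict feasibility: some $x^\circ\in\operatorname{conv}\mathcal D$ has $c_k(x^\circ)\le-\gamma<0$ for all $k$. For $V\ge0$, an algorithm is *$V$-safe* if, on every reward sequence, $V_t^k\le V$ for all $t,k$ almost surely.

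We call $(\mathcal D,c,H)$ the *game*. The symbol $\lesssim$ hides a factor that depends only on the game.

### B. Regret

The benchmark is the best fixed randomized policy, which pays no switching cost, as in [1]. Against an oblivious adversary,
$$\mathbf{REG}^{\rm adv}=\sup_{\ell_1,\dots,\ell_T}\Big\{\max_{x\in\mathcal X}\sum_t\langle x,\ell_t\rangle-\mathbb E\sum_t\big(\langle X_t,\ell_t\rangle-H(X_t,X_{t-1})\big)\Big\}.$$
For i.i.d. reward vectors with mean $\mu$, let $g(y)=\max_{x\in\mathcal X}\langle x-y,\mu\rangle$ and
$$\mathbf{REG}^{\rm sto}=\mathbb E\sum_t\big(g(X_t)+H(X_t,X_{t-1})\big).$$
Let $\mathcal V$ be the vertex set of $\mathcal X$. A vertex is *integral* if it belongs to $\mathcal D$, and *fractional* otherwise. If $\mu$ has a unique maximizer $x^*$ on $\mathcal X$, its gap is $\Delta=\min_{v\in\mathcal V\setminus\{x^*\}}g(v)$.

### C. Depth

Fix a vertex $x$. The *core* of a set $\mathcal A\subseteq\mathcal D$ consists of the super-arms that have positive weight in some representation of $x$ as a convex combination of $\mathcal A$. It is empty if $x\notin\operatorname{conv}\mathcal A$. Otherwise it is $\mathcal A\cap F$, where $F$ is the face of $\operatorname{conv}\mathcal A$ that has $x$ in its relative interior.

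Starting from $\mathcal A_1=\mathcal D$, define
$$\begin{aligned}
\mathcal S_i&=\text{the core of }\mathcal A_i,\\
E_i&=\{k:\ c_k=0\text{ on }\mathcal X\cap\operatorname{conv}\mathcal S_i\},\\
\mathcal A_{i+1}&=\{X\in\mathcal S_i:\ c_k(X)=0\text{ for all }k\in E_i\}.
\end{aligned}$$
Thus $E_i$ lists the constraints in which no feasible mixture of $\mathcal S_i$ gains slack. The next step discards the super-arms that move those constraints.

The *depth* $q(x)$ is the first $i$ with $\mathcal S_i=\emptyset$, or $\infty$ if there is none. It is always at least $2$. With the convention $T^{1/\infty}=1$, set
$$\rho(x)=\begin{cases}0,&x\text{ integral},\\ T^{1/q(x)}+T/R,&x\text{ fractional}.\end{cases}$$

## IV. Algorithm

A-BANK eliminates vertices until one remains. It then plays that vertex through a schedule that builds a reserve of slack and spends it before the horizon. Throughout, it uses short random probes to audit its earlier estimates.

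**Blocks:** A *block* $(x,n)$ over $\mathcal S\subseteq\mathcal D$, where $x\in\operatorname{conv}\mathcal S$, is a random sequence of $n$ members of $\mathcal S$. The default is $\mathcal S=\mathcal D$. We call $x$ the *target* of its rounds. The sampling rule in the Appendix uses a fresh random shift for each block and guarantees the following.

- **B1:** Each action has mean $x$.
- **B2:** The block contains at most $d+1$ switches.
- **B3:** If $f$ is affine and $|f|\le1$ on $\mathcal D$, the sum of $f$ over the block is within $d+1$ of $nf(x)$.

**Deposits:** Let $V_0=\lceil(d+2)/\gamma\rceil$. By B3, a block $(x^\circ,V_0)$ lowers every $V^k$ by at least one. A *deposit of size $a$* consists of $\lceil a\rceil$ such blocks.

**Parameters:** Every finite subset of $\mathbb R^d$ contains a *spanner*: a linearly independent subset that expresses each member with coefficients in $[-1,1]$ [17]. Set
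$$b_i=2^i,\qquad \epsilon_i=16d/b_i,\qquad \theta_i=80d^2b_i,\qquad N_i=\lceil4\theta_i\ln T\rceil,$$
$$n_i=4d^2b_i\lceil24b_i\ln T\rceil,\qquad \Lambda_J=2d\sum_{i=1}^JN_ib_i.$$
Both $n_{J+1}$ and $\Lambda_J$ are $\lesssim b_J^2\ln T$.

**Stages:** After $J\ge0$ levels of elimination, the algorithm holds estimates $\hat\mu_1,\dots,\hat\mu_J$ and vertex sets $\mathcal V_1\supseteq\dots\supseteq\mathcal V_{J+1}$. A *stage* plays one vertex $x\in\mathcal V_{J+1}$. Put $\kappa=b_J\ln T$ for a learning stage and $\kappa=b_J\ln T+\rho(x)$ for the final stage.

A stage starts with a deposit of size $C_0\kappa$, where the constant $C_0$ is fixed in Section V. Its *body* then follows a *plan*, which is a list of blocks whose total length is that of the body. The last block may be shortened. Probes pause the plan without extending the body.

**Audits:** At the start of a stage, for each $1\le i\le J$, choose a spanner of $\{v-x:v\in\mathcal V_i\}$. For each of its members $v-x$ and each sign $s$, create an *audit* $(i,v,s)$. There are $A\le2dJ$ audits. Each has its own counter $n=0$ and its own two wealths $M^+=M^-=1$.

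If $J\ge1$, divide the body into *frames* of $b_J$ rounds. A frame cut short by the scheduled end of the body or by the horizon has no probe. At the start of every other frame, pick an audit uniformly at random. If its counter equals $N_i$, it is *retired* and does nothing. Otherwise, with probability $\min(1,1/M^s)$, it makes the following *probe*.

1. Split the frame into intervals of length $b_i$ and choose one uniformly. Draw a fair sign $\sigma$, and write $v_+=v$ and $v_-=x$.
2. Play the block $(v_\sigma,b_i)$ on that interval. If its total reward is $r$, set $Z=2\sigma(r-b_i\langle v_\sigma,\hat\mu_i\rangle)$.
3. Multiply $M^\pm$ by $1+u^\pm$, where $u^\pm=(4\pm Z)/\theta_i$. Increase $n$ by one.
4. If $\min(M^+,M^-)<T^{-3}e^{n/\theta_i}$, raise an *alarm* at the end of the frame.

An audit whose estimate keeps being confirmed gains wealth and therefore probes less often.

**Algorithm 1: A-BANK**

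*Input:* the game, $T$ and $R$. *Initialization:* $\mathcal V_1=\mathcal V$ and $j=1$.

1. While $|\mathcal V_j|\ge2$, run level $j$:
   - For each $x$ in a spanner of $\mathcal V_j$, run a *learning stage* with $J=j-1$. Its body has $n_j+\Lambda_J$ rounds, and its plan repeats the block $(x,4d^2b_j)$. Let $\hat r(x)$ be the average reward of the first $n_j$ plan rounds.
   - Choose $\hat\mu_j$ with $\langle x,\hat\mu_j\rangle=\hat r(x)$ on the spanner. Put $\hat g_j(v)=\max_{y\in\mathcal V_j}\langle y-v,\hat\mu_j\rangle$ and $\mathcal V_{j+1}=\{v\in\mathcal V_j:\hat g_j(v)\le\epsilon_j\}$.
   - Raise an alarm unless both of the following checks pass. **C1:** $\hat g_j\le3\epsilon_j$ on $\mathcal V_j$. **C2:** if $j\ge2$, then $\hat g_{j-1}\le\frac34\epsilon_{j-1}$ on $\mathcal V_{j+1}$.
   - Increase $j$ by one.
2. Let $\mathcal V_j=\{x\}$ and $J=j-1$. Run the *final stage*, whose body consists of all $n$ rounds left after its deposit. Its plan is the list of Lemma 1 with length $\max(n-\Lambda_J,0)$, followed by blocks $(x,b_J)$.
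3. After any alarm, run the fallback below instead. In all cases, stop at round $T$.

**Fallback:** This is a block method in the manner of [1]. Let $B=\lceil T^{1/3}\rceil$ and make a deposit of size $(d+1)\lceil T/B\rceil+B$. Then play blocks $(x_n,B)$. The points $x_n$ are chosen by mirror descent on $\mathcal X$ with regularizer $\sum_a(x_a\ln x_a-x_a)$, started at its minimizer. The step size is $\eta=T^{-1/3}$, and the loss estimates are
$$\xi_{n,a}=\frac{1}{Bx_{n,a}}\sum_{t\in\text{block }n}X_{t,a}(1-\ell_{t,a})-1 .$$

## V. Regret Analysis

### A. Main results

Both theorems are for the model of Section III.

**Theorem 1.** Let $T^{2/3}\le R\le T$. A-BANK is $V_0$-safe and has $\mathbf{REG}^{\rm adv}\lesssim R$. Under every i.i.d. reward distribution it has $\mathbf{REG}^{\rm sto}\lesssim\sqrt{T\ln T}$. If the optimum $x^*$ is unique, then also
$$\mathbf{REG}^{\rm sto}\lesssim\frac{\ln T}{\Delta}+\rho(x^*).$$

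If some super-arm has strictly negative penalties, playing it first for a constant number of rounds makes the algorithm $0$-safe at constant extra cost.

**Theorem 2.** Fix an i.i.d. reward distribution whose optimum $x^*$ is unique and fractional. There are constants $a,C>0$, depending only on the game and $\Delta$, such that every $V$-safe algorithm with $\mathbf{REG}^{\rm adv}\le R$ has
$$\mathbf{REG}^{\rm sto}\ge a\Big(T^{1/q(x^*)}+\frac{T}{R+V+1}\Big)-C(V+1).$$
This holds even for an algorithm designed for that distribution.

Table I shows the two ends of the resulting tradeoff. Every algorithm has adversarial regret $O(T)$, so the last column describes the purely stochastic problem.

**TABLE I.** Best stochastic regret of $V_0$-safe algorithms with adversarial regret $O(R)$.

| Unique optimum | $R=T^{2/3}$ | $R=T$ |
|---|---|---|
| Integral | $O(\log T)$ | $O(\log T)$ |
| Fractional, $q=\infty$ | $\Theta(T^{1/3})$ | $O(\log T)$ |
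| Fractional, $3\le q<\infty$ | $\Theta(T^{1/3})$ | $\Theta(T^{1/q})$ |
| Fractional, $q=2$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |

The two terms have different causes. The term $T^{1/q}$ is a scheduling cost. For finite $q$, it is the order by which the benchmark of [1] exceeds the best $V_0$-safe schedule with known means. The term $T/R$ is the cost of protection against adversaries.

### B. Proofs

**Proof of Theorem 2.** Let $D_t=\sum_{\tau\le t}(X_\tau-x^*)$, let $W$ be the number of switches, and write $\|\cdot\|$ for the maximum norm.

*Step 1: regret controls the deviation.* Writing $z\in\mathcal X$ as a convex combination of vertices gives $\Delta\|z-x^*\|\le\langle x^*-z,\mu\rangle$. By safety, the point
$$z=\frac{\sum_{\tau\le t}X_\tau+(V/\gamma)x^\circ}{t+V/\gamma}$$
belongs to $\mathcal X$. Multiplying by $t+V/\gamma$ and using $\Delta\le2$, we get
$$\Delta\|D_t\|\le-\langle D_t,\mu\rangle+4V/\gamma. \tag{1}$$
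Put $Y=1+V+W+\|D_T\|$. Since $\mathbf{REG}^{\rm sto}\ge\mathbb E[-\langle D_T,\mu\rangle+\lambda_0W]$, inequality (1) yields
$$\mathbf{REG}^{\rm sto}\ge\min(\Delta,\lambda_0)\,\mathbb EY-C(V+1). \tag{2}$$
We now bound $\mathbb EY$ from below in two ways.

*Step 2: robustness forces switches.* Fix $t$. Draw $\ell_1,\dots,\ell_t$ from the given distribution and set all later rewards to zero. The first $t$ actions have the same law as in the i.i.d. game. Averaging the adversarial guarantee over these sequences, with comparator $x^*$, gives $-\mathbb E\langle D_t,\mu\rangle\le R$. By (1),
$$\mathbb E\|D_t\|\le L:=(R+4V/\gamma)/\Delta\qquad\text{for all }t\le T.$$
Let $\delta=\min_{X\in\mathcal D}\|X-x^*\|$, which is positive because $x^*$ is fractional. Put $n=\lfloor4L/\delta\rfloor+1$.

If $X_{t+1}=\dots=X_{t+n}$, then $\|D_t\|+\|D_{t+n}\|\ge\delta n$. By Markov's inequality this has probability at most $1/2$. Summing over disjoint windows gives $\mathbb EW\ge\lfloor T/n\rfloor/2$. Hence $\mathbb EY\ge T/(2n)$, which is of order $T/(R+V+1)$.

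*Step 3: finite depth.* For $q=\infty$ it is enough that $Y\ge1$. Suppose that $q<\infty$. Let $U(\mathcal A)$ count the rounds with $X_t\notin\mathcal A$. We show that on every safe sample path,
$$U(\mathcal S_i)\lesssim Y^i\qquad(1\le i\le q). \tag{3}$$
Since $U(\mathcal S_q)=T$, this gives $Y\gtrsim T^{1/q}$.

For each $i$ there is an affine $f$ with $f(x^*)=0$, $f\ge0$ on $\mathcal A_i$, and $f\ge1$ on $\mathcal A_i\setminus\mathcal S_i$. If the core is empty, take a strictly separating function. Otherwise take one that exposes the face $\operatorname{conv}\mathcal S_i$, using $f=0$ when $\mathcal S_i=\mathcal A_i$. The sum $\sum_tf(X_t)$ is a linear function of $D_T$, and $f$ is bounded on $\mathcal D$. Therefore
$$U(\mathcal S_i)\lesssim\|D_T\|+U(\mathcal A_i). \tag{4}$$
As $U(\mathcal A_1)=0$, this proves (3) for $i=1$.

Assume (3) for some $i<q$, and let $k\in E_i$. The minimum of $c_k$ over $\mathcal X\cap\operatorname{conv}\mathcal S_i$ is zero. By linear programming duality, there is $\nu\ge0$ with $c_k+\langle\nu,c\rangle\ge0$ on $\mathcal S_i$. Sum this function over the first $t$ rounds and use safety to obtain
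$$-\|\nu\|_1V-(1+\|\nu\|_1)\,U(\mathcal S_i)\le V_t^k\le V .$$
Thus $|V_t^k|\lesssim Y^i$ for all $t$ and all $k\in E_i$.

Each $X\in\mathcal S_i\setminus\mathcal A_{i+1}$ has $c_k(X)\ne0$ for some $k\in E_i$. It can therefore be played for only $\lesssim Y^i$ consecutive rounds. The path has $W+1\le Y$ runs of constant actions, so $U(\mathcal A_{i+1})\lesssim Y^{i+1}$. Now (4) completes the induction.

Averaging the bounds of Steps 2 and 3 and substituting in (2) proves the theorem. ∎

Step 2 needs only that the stochastic regret is at most $R$ at every time $t\le T$. Hence, with constant allowance and a unique fractional optimum, no algorithm has regret $o(\sqrt T)$ at all times up to $T$. Rates below $\sqrt T$ thus require a known horizon.

Theorem 1 rests on three lemmas, which are proved in the Appendix. The first supplies the schedule.

**Lemma 1.** For every vertex $x$ and every $0\le n\le T$, there is a list of blocks of total length $n$ with the following properties.

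1. The targets of its rounds sum to $nx$, and at most $R$ of them differ from $x$.
2. It has $\lesssim\rho(x)+\ln T$ blocks.
3. For all values of the shifts, every initial segment raises each $V^k$ by $\lesssim\rho(x)+\ln T$.

**Lemma 2.** Fix a reward sequence and a vertex $y$. Condition on the history before a stage with $J\ge1$, and let $I$ be the set of rounds played in its body. Then
$$\mathbb E\sum_{t\in I}\langle y-X_t,\ell_t\rangle\lesssim\begin{cases}Jb_J\ln T&\text{in a learning stage},\\ Jb_J\ln T+R&\text{in the final stage}.\end{cases}$$

Under i.i.d. rewards, call $\hat\mu_i$ *accurate* if $|\langle v,\hat\mu_i-\mu\rangle|\le1/b_i$ for all $v\in\mathcal V_i$. A stage is *clean* if all estimates computed before it are accurate. *Failure* is the event that some estimate is inaccurate or an alarm is raised.

**Lemma 3.** Under i.i.d. rewards, failure has probability $\lesssim1/T$. In a clean stage, for every $i\le J+1$, the set $\mathcal V_i$ contains all optimal vertices and $g\le36d/b_i$ on $\mathcal V_i$.

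**Proof of Theorem 1.**

*Safety and overhead.* A stage makes at most $2d\sum_{i\le J}N_i\lesssim b_J\ln T$ probes, which occupy at most $\Lambda_J$ rounds. Apart from the list of Lemma 1, its plan has $\lesssim b_J\ln T$ blocks. These blocks and the probes have targets in $\mathcal X$ and lengths $\lesssim b_J$. By B3, each completed one raises $V^k$ by at most $d+1$, and at most two are unfinished at any time.

Together with Lemma 1, this shows that every initial segment of the body raises each $V^k$ by at most $C_0\kappa$, for some constant $C_0$ of the game. This is the constant used in the deposit. If a stage starts with all $V^k\le0$, then $V^k\le V_0$ during its deposit and $V^k\le0$ throughout its body. The fallback's deposit covers its blocks in the same way. Safety follows by induction.

By B2, the deposit and all switches of a stage contribute $\lesssim\kappa$ to the regret. There are at most $d$ stages for each value of $J$. Completing level $J$ requires $n_J\le T$, so every stage satisfies
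$$b_J\le\sqrt{T/\ln T}. \tag{5}$$

*Adversarial regret.* Fix the reward sequence and a best vertex $y$. Stages with $J=0$ last $\lesssim\ln T$ rounds. By Lemma 2, (5) and $\rho\le2\sqrt T$, all stages together contribute $\lesssim\sqrt T\ln^2T+R\lesssim R$.

For the fallback, strict feasibility implies that $\mathcal X$ contains a point with positive coordinates. The standard mirror descent bound [19, Ch. 28] then states that, whenever all $\eta\xi_{n,a}\ge-1$,
$$\sum_n\langle x_n-y,\xi_n\rangle\le\frac d\eta+\eta\sum_{n,a}x_{n,a}\xi_{n,a}^2 .$$
Here $\xi_{n,a}\ge-1$. By B1, the conditional mean of $\xi_n$ is minus the average reward vector of block $n$. The variable $x_{n,a}(\xi_{n,a}+1)$ lies in $[0,2]$ and has conditional mean at most $2x_{n,a}$, so $\mathbb E[x_{n,a}\xi_{n,a}^2]\le5$.

The complete blocks therefore have reward regret at most $B(d/\eta+5\eta dT/B)\lesssim T^{2/3}$. The deposit, the switches and an incomplete last block also cost $\lesssim T^{2/3}$. Hence $\mathbf{REG}^{\rm adv}\lesssim R$.

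*Stochastic regret.* Rounds outside clean stages occur only on failure, so they contribute $\lesssim1$.

Consider a clean stage, conditioned on the history before it. By B1 and Lemma 3, each probe has expected reward regret at most $36d$. The probes and the alarms they raise depend on the rewards and on the audits' randomness, but not on the plan's shifts. We may therefore replace each plan action by its target when taking expectations.

In a learning stage, the plan has $\lesssim b_J^2\ln T$ rounds, each with $g(x)\lesssim1/b_J$. In the final stage $x$ is optimal. Unless failure occurs, the list of Lemma 1 is completed, so the affine function $g$ sums to zero over the targets played. On failure this sum is at most $2T$, which adds $\lesssim1$ overall. Apart from this term, each clean stage costs $\lesssim\kappa$.

Summing over $J$ with (5) gives $\mathbf{REG}^{\rm sto}\lesssim\sqrt{T\ln T}$. If the optimum is unique, a clean stage of level $j$ is run only if $\mathcal V_j$ contains a suboptimal vertex. By Lemma 3 this requires $b_j\le36d/\Delta$. The sum is then $\lesssim\ln T/\Delta+\rho(x^*)$. ∎

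## VI. Examples

In the server example, $x^*=(\frac12,\frac12)$ and $E_1=\emptyset$, so $q=\infty$. Logarithmic stochastic regret is possible. Requiring adversarial regret $O(T^{2/3})$ raises the best rate to $\Theta(T^{1/3})$.

In the sensor example, $x^*=(\frac12,\frac12,1)$ and $\mathcal S_1=\{(1,0,1),(0,1,1)\}$. Both constraints belong to $E_1$, and $\mathcal A_2=\emptyset$, so $q=2$.

**Theorem 3.**

1. Fix $\mathcal D$ and vectors $w^k$, and let $c_k(x)=\langle w^k,x\rangle-\beta_k$. For Lebesgue-almost every $\beta$, all vertices have infinite depth.
2. For every integer $q\ge2$, there is a strictly feasible game with $\mathcal D=\{0,1\}^{3q-3}$ and homogeneous linear constraints that has a vertex of depth $q$.

The games in part 2 belong to the model of [1] with $m=d$. Every vertex is the unique optimum for an open set of means, so each exponent $1/q$ occurs on such a set.

*Proof.* For part 1, if $E_1=\emptyset$ the recursion is stationary. Otherwise the face $F=\operatorname{conv}\mathcal S_1$ of $\operatorname{conv}\mathcal D$ contains a feasible point but no strictly feasible one. Then $\beta$ lies on the boundary of the convex set $\{(\langle w^k,z\rangle)_k:z\in F\}+\mathbb R_+^K$. There are finitely many faces, and each such boundary has measure zero.

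For part 2, let $r=q-2$. Take arms $o,e,f$ and a triple of arms $i1,i2,i3$ for each $1\le i\le r$. For a point $z$ and an arm $a\notin\{o,e\}$, put $s_a=2z_a-z_e$. Define
$$\psi_0=z_o,\qquad \psi_i=s_{i1}-s_{i2},\qquad \phi_i=s_{i1}+s_{i2}+2s_{i3},\qquad \phi_{r+1}=s_f .$$
Up to positive scaling, the constraints are
$$\pm\phi_i\le\psi_{i-1}\quad(1\le i\le r+1),\qquad s_{i3}\le0\quad(1\le i\le r).$$
They hold strictly when $z_o=z_e=1$, $s_f=0$, and every triple has $s$-values $(\frac12,0,-\frac14)$.

Let $x_o=0$, $x_e=1$, and let all other coordinates of $x$ equal $\frac12$. All constraints are tight at $x$. Together with $z_o=0$ and $z_e=1$, these equalities determine $x$, so it is a vertex.

We claim that for $i\le r+1$, the set $\mathcal S_i$ consists of the super-arms with $X_o=0$ and $X_e=1$ whose triples $j<i$ have $s$-values $\pm(1,1,-1)$. This holds for $i=1$, since $x$ is the center of the corresponding face of the cube.

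Suppose it holds for $i$. On $\operatorname{conv}\mathcal S_i$ we have $\psi_j=0$ for $j<i$. Hence $E_i$ contains the constraints on $\phi_1,\dots,\phi_i$. It contains no others: they are strict at the feasible point of $\operatorname{conv}\mathcal S_i$ with $s_f=0$, triples $j<i$ equal to $(1,1,-1)$, and later triples equal to $(\frac12,0,-\frac14)$. Thus $\mathcal A_{i+1}=\{X\in\mathcal S_i:\phi_i(X)=0\}$.

All $s$-values on $\mathcal S_i$ are $\pm1$. For $i\le r$, the equation $\phi_i=0$ says that triple $i$ is $\pm(1,1,-1)$. The uniform distribution on $\mathcal A_{i+1}$ has mean $x$, so $\mathcal S_{i+1}=\mathcal A_{i+1}$, as claimed. For $i=r+1$ the equation has no solution. Therefore $q(x)=r+2$. ∎

## VII. Conclusion

With switching costs and hard anytime constraints, the stochastic regret depends on how much slack the learner can hold. The geometry of the optimum limits how cheaply slack can be built, which gives $T^{1/q}$. The adversarial guarantee limits how much can be put at risk, which gives $T/R$. For a known horizon, known and strictly feasible constraints, a unique fractional optimum and $T^{2/3}\le R\le T$, these two terms determine the regret up to constants and an additive logarithm.

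We have not determined instance-optimal rates for tied optima or unknown constraints, or the best dependence on the dimension. An implementation that avoids enumerating vertices is also left open.

## Appendix

### Proof of Lemma 1

If $x$ is integral, repeat it in a single block. The case $n=0$ is trivial. Otherwise let $q=q(x)$.

*Directions that gain slack.* Let $i<q$. For each $k\notin E_i$, some point of $\mathcal X\cap\operatorname{conv}\mathcal S_i$ has $c_k<0$. Let $z_i$ be the average of these points and $x$. Since $x$ lies in the relative interior of $\operatorname{conv}\mathcal S_i$, a small positive multiple $h_i$ of $z_i-x$ satisfies
$$x\pm h_i\in\operatorname{conv}\mathcal S_i,\qquad c(x+h_i)\le0,\qquad c_k(x+h_i)\le-1/G\quad(k\notin E_i).$$
One integer $G\ge1$ serves for all $i$, since there are finitely many distinct sets $\mathcal S_i$.

*Scales.* Put $B=\min(R,n^{1-1/q})$, so that $n/B\le\rho(x)$. Choose $S$ and $p$ as follows.

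- If $q<\infty$, let $p=q-1$ and $S=\lfloor(B/(4G))^{1/p}\rfloor$. Then $S\le T^{1/q}$.
- If $q=\infty$, let $S=2$ and $p=\lfloor\log_2(B/(4G))\rfloor$.

If $S<2$ or $p<1$, then $B\lesssim1$ and hence $n\lesssim\rho(x)$. In that case $n$ blocks $(x,1)$ suffice. Otherwise $B\lesssim S^p\le B/(4G)$.

*The list.* A block of *tier* $i$ is taken over $\mathcal S_i$. The list has three parts.

1. For $i=1,\dots,p-1$, play $GS$ *saving* blocks $(x+h_i,S^i)$ of tier $i$.
2. Play blocks $(x,S^p)$ of tier $p$, shortening the last so that the whole list has length $n$.
3. For $i=p-1,\dots,1$, play $GS$ *spending* blocks $(x-h_i,S^i)$ of tier $i$.

Parts 1 and 3 have total length at most $4GS^p\le B\le\min(R,n)$, and their deviations from $x$ cancel. This proves property 1. The number of blocks is at most $2GSp+n/S^p+1\lesssim\rho(x)+\ln T$, which proves property 2.

*Penalties.* Consider a round inside a block of tier $i$. Charge each earlier block the penalty of its target times its length. By B3, this misstates its true penalty by at most $d+1$.

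Every earlier spending block has tier at least $i$. Pair it with a distinct saving block of the same tier. The charge of the pair is a positive multiple of $c(x)$, so it is nonpositive. All unpaired blocks also have nonpositive charge, and they include all saving blocks of tier $i-1$. There are three cases.

- If $i=1$, the current block adds at most $S$ to $V^k$.
- If $i\ge2$ and $k\in E_{i-1}$, then $c_k=0$ on $\mathcal S_i$, so the current block adds nothing.
- If $i\ge2$ and $k\notin E_{i-1}$, the saving blocks of tier $i-1$ have total charge at most $-S^i$. The current block adds at most $S^i$.

In every case, the total increase is at most $S$ plus $d+1$ times the number of blocks. This proves property 3. ∎

### Proof of Lemma 2

The spanner property gives $|\langle v,\hat\mu_i\rangle|\le d$ on $\mathcal V_i$. Hence $|Z|\le4db_i$ and $|u^\pm|\le1/2$. By the alarm rule, every wealth stays at least $T^{-3}/2$ throughout the stage. Given the past and the interval $I'$ of a probe, B1 gives
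$$\mathbb EZ=\sum_{t\in I'}\langle v-x,\ell_t-\hat\mu_i\rangle. \tag{6}$$

*Step 1: what one audit certifies.* Fix an audit $(i,v,s)$ and put
$$z_t=4/b_i+s\langle v-x,\ell_t-\hat\mu_i\rangle\ge-4d .$$
We claim that
$$-\mathbb E\sum_{t\in I}z_t\lesssim Jb_J\ln T. \tag{7}$$

For each complete frame, set $\hat z=0$ unless this audit probes. If it does, set
$$\hat z=A\,\frac{b_J}{b_i}\max(1,M^s)(4+sZ)=80d^2Ab_J\max(1,M^s)\,u^s,$$
using the wealth before the update. Whether the frame is played, and whether the audit is retired, are known at its start. If the frame is played and the audit is not retired, (6) shows that the conditional mean of $\hat z$ is the sum of $z_t$ over the frame.

Let $Q$ be the sum of all $\hat z$, plus the sum of $z_t$ over the complete frames played after retirement. Then $\mathbb EQ$ equals the expected sum of $z_t$ over all complete frames played.

Define $\Phi(M)=\ln M$ for $M\le1$ and $\Phi(M)=M-1$ for $M\ge1$. This function is concave and satisfies $M\Phi'(M)=\max(1,M)$. Therefore
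$$\Phi(M(1+u))-\Phi(M)\le\max(1,M)\,u .$$
Telescoping gives $\sum\hat z\ge80d^2Ab_J\,\Phi(M^s_{\rm end})$.

If a frame is played after retirement, the audit's last probe raised no alarm. Then $M^s_{\rm end}\ge T^{-3}e^{N_i/\theta_i}\ge T$, and so
$$Q\ge80d^2(T-1)-4dT\ge0.$$
Otherwise $Q\ge-80d^2Ab_J(3\ln T+1)$. An incomplete last frame contributes at least $-4db_J$ to the sum of $z_t$. Since $A\le2dJ$, this proves (7).

*Step 2: comparing $y$ with $x$.* Let $i\le J$ be the largest index with $y\in\mathcal V_i$. Write $y-x=\sum_a\beta_a(v_a-x)$ in the audited spanner, with at most $d$ terms and $|\beta_a|\le1$. Apply (7) to each $v_a$, with $s$ opposite to the sign of $\beta_a$. Since $4d/b_i=\epsilon_i/4$,
$$\mathbb E\sum_{t\in I}\langle y-x,\ell_t\rangle\le\big(\hat g_i(x)-\hat g_i(y)+\epsilon_i/4\big)\,\mathbb E|I|+O(Jb_J\ln T). \tag{8}$$
There are three cases.

- If $i<J$, then $\hat g_i(y)>\epsilon_i$. Check C2 at level $i+1$ gives $\hat g_i(x)\le\frac34\epsilon_i$. The coefficient of $\mathbb E|I|$ is nonpositive.
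- If $i=J$ in a learning stage, the coefficient is at most $\frac54\epsilon_J$, and $|I|\lesssim b_J^2\ln T$.
- If $i=J$ in the final stage, then either $y=x$ and the left side vanishes, or $\hat g_J(y)>\epsilon_J$ and $\hat g_J(x)=0$.

In every case, the left side of (8) is $\lesssim Jb_J\ln T$.

*Step 3: probe rounds.* By (6) and C1, a probe on $I'$ satisfies, conditionally,
$$\mathbb E\sum_{t\in I'}\langle x-X_t,\ell_t\rangle=\tfrac12\big(b_i\langle x-v,\hat\mu_i\rangle-\mathbb EZ\big)\le24d-\tfrac12\mathbb EZ .$$
Over the probes of one audit, $\ln(1+u)\le u$ gives
$$\sum(4+Z)\ge\theta_i\ln M^+_{\rm end}\ge-\theta_i(3\ln T+1).$$
There are at most $N_i$ such probes, so their expected total contribution is $\lesssim b_i\ln T$. Summing over audits gives $\lesssim b_J\ln T$.

*Step 4: plan rounds.* Which plan positions are played, and when, is independent of the plan's shifts. By B1 we may replace each plan action by its target. The expected sum of $\langle x-X_t,\ell_t\rangle$ over plan rounds is thus zero in a learning stage. In the final stage it is at most $2R$, by Lemma 1.

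Adding the bounds of Steps 2–4 proves the lemma. ∎

### Proof of Lemma 3

*Estimates.* Consider a learning stage of level $j$. Over its first $n_j$ plan rounds, the terms $\langle X_t,\ell_t-\mu\rangle$ are martingale differences bounded by $2$. Pad them with zeros if the stage ends early. By Azuma's inequality, their sum exceeds $n_j/(2db_j)$ in absolute value with probability at most
$$2\exp\big(-n_j/(32d^2b_j^2)\big)\le2T^{-3}.$$
By B3, the rounding error in the average reward is at most $(d+1)/(4d^2b_j)\le1/(2db_j)$. Outside the exceptional events, $|\hat r(x)-\langle x,\mu\rangle|\le1/(db_j)$ on the spanner, so $\hat\mu_j$ is accurate.

*Elimination.* Suppose that $\hat\mu_1,\dots,\hat\mu_j$ are accurate. By induction, $\mathcal V_j$ contains all optimal vertices, and
$$|\hat g_j-g|\le2/b_j\le\epsilon_j/8\quad\text{on }\mathcal V_j.$$
Hence the optimal vertices survive level $j$, and $g\le\frac98\epsilon_j=36d/b_{j+1}$ on $\mathcal V_{j+1}$. The bound on $\mathcal V_1$ holds because $g\le2$.

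Check C1 passes because $\frac94+\frac18\le3$. Check C2 passes because $\frac98\epsilon_j+\frac18\epsilon_{j-1}=\frac{11}{16}\epsilon_{j-1}$.

*False alarms.* Consider a probe in a clean stage, conditioned on the past. Averaging (6) over the rewards gives $|\mathbb EZ|\le2$. Given also the sign and the shift, the total reward has variance at most $b_i$. By B3 and accuracy, its mean is within $d+2$ of $b_i\langle v_\sigma,\hat\mu_i\rangle$. Hence
$$\mathbb EZ^2\le4b_i+4(d+2)^2\le22d^2b_i .$$
For $u=u^\pm$, it follows that $\mathbb Eu\ge2/\theta_i$ and $\mathbb Eu^2\le38d^2b_i/\theta_i^2\le1/(2\theta_i)$. Since $|u|\le1/2$,
$$\mathbb E\frac1{1+u}\le1-\mathbb Eu+2\,\mathbb Eu^2\le e^{-1/\theta_i}.$$
Thus $e^{n/\theta_i}/M^\pm$ is a nonnegative supermartingale that starts at one. By Ville's maximal inequality, it ever exceeds $T^3$ with probability at most $T^{-3}$.

There are $\lesssim\ln T$ stages, each with $\lesssim\ln T$ audits. A union bound gives failure probability $\lesssim T^{-3}\ln^2T\lesssim1/T$. ∎

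### Sampling Rule

By Carathéodory's theorem, write $x=\sum_ap_aX^a$ using at most $d+1$ members of $\mathcal S$. Partition $[0,1)$ into half-open intervals of lengths $p_a$, and draw a uniform shift $\omega\in[0,1)$. At position $\tau=1,\dots,n$, play the $X^a$ whose interval contains $(\omega+\tau/n)\bmod1$.

Each of these points is uniform, which gives B1. The points cross each interval boundary at most once, which gives B2. The number of points in interval $a$ is within one of $np_a$, which gives B3.
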